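\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{parskip,amsmath,amsthm,amssymb,geometry,babel}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IV}{\mathbb{V}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\est}{\hat{\boldsymbol{\beta}}_{\boldsymbol{N}}}
\newcommand{\ext}{[-\infty,\infty]}

\title{A Short Proof of the Limit Theorems for the Maximum Likelihood
Estimator in a Curie-Weiss Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

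\begin{abstract}
\noindent In the multi-group Curie-Weiss model, one coupling parameter
per group describes how strongly its members align. Ballesteros, Mena,
Siri-J\'egousse, and Toth showed that the maximum likelihood estimator
of these parameters is consistent, is asymptotically normal, and
satisfies a large deviations principle. We give a short proof, built on
one identity for the likelihood ratio, in which the only limit theorems
used are the weak law of large numbers and the central limit theorem.
Their theorem also asserts a finite-sample bound for all closed sets. We
prove this bound for a single group and for product sets, and show by an
explicit example that it is false for general closed sets whenever there
are at least two groups. For such sets we prove it with an extra
polynomial factor, which is optimal up to a constant depending only on
the number of groups.
\end{abstract}

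\section{Introduction}

The Curie-Weiss model is the basic mean-field description of a
ferromagnet: all pairs of spins interact with the same strength (see
\cite{Ellis}). Read as votes, the spins describe a population whose
members influence one another, and a version with several groups goes
back to \cite{CG}. The coupling parameter of a group then quantifies its
cohesion. It also determines the optimal weight of the group in a
two-tier voting system \cite{Kirsch}, which is one reason to estimate it
from data.

Ballesteros, Mena, Siri-J\'egousse, and Toth \cite{BMST} studied the
maximum likelihood estimator for $M$ independent groups. Their main
result, \cite[Theorem 10]{BMST}, comprises consistency, asymptotic
normality, a large deviations principle, and an exponential bound for
every sample size. Its proof develops the convex analysis of an entropy
function, applies Cram\'er's theorem and the contraction principle,
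follows the minima of the rate function through the contraction, and
combines the delta method with a truncation that removes the infinite
values of the estimator. The later articles \cite{BNT1,BNT2,BFGT} treat
other estimators, and we know of no other proof of the full theorem.
Consistency and asymptotic normality for general exponential families
are classical \cite{Berk}, and large deviations of estimators in such
families are studied in \cite{KK}.

Our method is to treat the parameter values $\pm\infty$ as ordinary
members of the model. The parameter space is then compact, the rate
function is a finite and continuous relative entropy, and at the
estimate it equals the maximal log-likelihood ratio per observation.
Markov's inequality now gives the upper bounds, and consistency gives
the large deviations lower bound, at infinite parameters as well as at
finite ones. Asymptotic normality is read off the distribution function.
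None of the tools listed in the previous paragraph is needed, and no
result of \cite{BMST} is used.

The individual ideas have precedents. The identity in Lemma
\ref{lem:key} is, at finite parameters, a standard formula for
exponential families \cite{Hoeffding,Efron}. Proposition \ref{prop:tail}
is Chernoff's bound \cite{Chernoff} in a form found in \cite{PS} and
\cite[Corollary 3.1]{CPZ}. Deducing a lower bound from consistency under
another parameter is Bahadur's argument \cite{Bahadur}. Empirical
relative entropies are compared with exponential random variables in
\cite{MCP,Agrawal}, and a monotone estimating equation is inverted to
obtain asymptotic normality in \cite{Huber}. We prove all of these steps
below.

One assertion of \cite[Theorem 10]{BMST} cannot be proved, because it is
false: for $M\geq2$, the finite-sample bound does not hold for all
closed sets. Theorem \ref{thm:main} contains all the other assertions as
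stated there, the bound itself for product sets, and a corrected bound
for all closed sets. Proposition \ref{prop:sharp} gives the
counterexample and shows that the correction has the right order.

Section \ref{sec:model} defines the model, and Section \ref{sec:results}
defines the estimator and states the results. The proof of the theorem
occupies Sections \ref{sec:props} and \ref{sec:thm}. Section
\ref{sec:sharp}, on which that proof does not depend, establishes
Proposition \ref{prop:sharp}. The Appendix recalls a definition and two
elementary facts.

\section{The Curie-Weiss Model}\label{sec:model}

A voting configuration of a group of $N$ voters is a point
$\omega\in\Omega_N:=\{-1,1\}^N$, and its voting margin is
$S(\omega):=\omega_1+\cdots+\omega_N$. The largest value of $S^2$ is
$N^2$, and we call its smallest value $\kappa\in\{0,1\}$. All groups are
assumed to have $N\geq2$ voters, so that $S^2$ is not constant. This is
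implicit in \cite{BMST}: for $N=1$, the measure below does not depend on
its parameter.

\begin{defn}
For $b\in\IR$, the \emph{Curie-Weiss measure} on $\Omega_N$ is
\[
\IP_{b,N}(\omega):=Z_{b,N}^{-1}\exp\left(\frac{b}{2N}S(\omega)^2\right),
\]
where $Z_{b,N}$ makes the total mass 1. As $b\to\infty$ or
$b\to-\infty$, this measure converges to the uniform distribution on
$\{S^2=N^2\}$ or $\{S^2=\kappa\}$, respectively. We denote these limits
by $\IP_{\pm\infty,N}$. For group sizes $\bN=(N_1,\ldots,N_M)$ and
coupling parameters $\bb\in\ext^M$, the \emph{multi-group model} is the
product measure
$\IP_{\bb,\bN}:=\bigotimes_{\lambda=1}^M\IP_{b_\lambda,N_\lambda}$.
\end{defn}

By construction, $b\mapsto\IP_{b,N}(\omega)$ is continuous on the
compact space $\ext$ for each $\omega$.

\begin{notation}
Expectations and variances are written $\IE$ and $\IV$, with the indices
of the measure. The voting margin of group $\lambda$ is $S_\lambda$, and
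\[
\vartheta_N(b):=\IE_{b,N}S^2,\quad b\in\ext.
\]
\end{notation}

\section{Maximum Likelihood Estimation of $\bbeta$}\label{sec:results}

\subsection{The Estimator and Its Rate Function}

Fix the true parameter $\bbeta\in\IR^M$. A sample
$x=(x^{(1)},\ldots,x^{(n)})$ consists of $n$ independent configurations
of the whole population. We write $\IP^n_{\bb}$ for its law under the
parameter $\bb$, and $\IP:=\IP^n_{\bbeta}$. Set
\[
T_\lambda(x):=\frac1n\sum_{j=1}^nS_\lambda\big(x^{(j)}\big)^2.
\]

\begin{defn}\label{def:est}
The \emph{maximum likelihood estimator}
$\est=(\hat\beta_1,\ldots,\hat\beta_M)$ is the solution in $\ext^M$ of
\[
\vartheta_{N_\lambda}(\hat\beta_\lambda)=T_\lambda,\quad
\lambda=1,\ldots,M.
\]
Its \emph{rate function} is
$\bJ(\bb):=\sum_{\lambda=1}^MJ_\lambda(b_\lambda)$, $\bb\in\ext^M$,
where
\begin{equation}\label{eq:J}
J_\lambda(b):=\sup_{t\in\IR}\left\{t\,\vartheta_{N_\lambda}(b)
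-\ln\IE_{\beta_\lambda,N_\lambda}e^{tS^2}\right\}.
\end{equation}
\end{defn}

These are the estimator and the rate function of \cite{BMST}. There,
$J_\lambda(b)$ is written as an infimum over all $u$ with
$\vartheta_{N_\lambda}^{-1}(u)=b$, that is, over the single point
$u=\vartheta_{N_\lambda}(b)$.

\subsection{Main Results}

\begin{prop}\label{prop:theta}
The function $\vartheta_N$ is an increasing homeomorphism from $\ext$
onto $[\kappa,N^2]$, and $\vartheta_N'(b)=\frac1{2N}\IV_{b,N}S^2$ for
$b\in\IR$.
\end{prop}

Hence $\hat\beta_\lambda=\vartheta_{N_\lambda}^{-1}(T_\lambda)$ exists
and is unique for every sample. It depends only on the votes of group
$\lambda$, so the coordinates of $\est$ are independent.

\begin{prop}\label{prop:tail}
For each group $\lambda$, all $n\in\IN$, and all $r\in\IR$,
\[
\IP\big\{nJ_\lambda(\hat\beta_\lambda)\geq r\big\}\leq2e^{-r}.
\]
\end{prop}

To state the theorem, we set $p_M(r):=\sum_{k=0}^{M-1}r^k/k!$. Note that
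$p_1=1$.

\begin{thm}\label{thm:main}
Let $N_1,\ldots,N_M\geq2$ and $\bbeta\in\IR^M$. Then:
\begin{enumerate}
\item $\est\to\bbeta$ in probability as $n\to\infty$.
\item $\sqrt n\,(\est-\bbeta)\to\mathcal N(0,\Sigma)$ in distribution,
where $\Sigma$ is diagonal and
$\Sigma_{\lambda\lambda}
=4N_\lambda^2/\IV_{\beta_\lambda,N_\lambda}S^2$.
\item $\est$ satisfies a large deviations principle on $\ext^M$ with
rate $n$ and good rate function $\bJ$, whose only minimum is at
$\bbeta$. If $K\subset\ext^M$ is non-empty and closed and
$\bbeta\notin K$, then $\delta_K:=\inf_K\bJ>0$ and
\begin{equation}\label{eq:general}
\IP\{\est\in K\}\leq2^M\,p_M(n\delta_K)\,e^{-n\delta_K},\quad n\in\IN.
\end{equation}
If in addition $K=K_1\times\cdots\times K_M$, as is always the case for
$M=1$, then
\begin{equation}\label{eq:product}
\IP\{\est\in K\}\leq2^Me^{-n\delta_K},\quad n\in\IN.
\end{equation}
\end{enumerate}
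\end{thm}

By statement 1, the probability that $\est$ has an infinite coordinate
tends to 0, so such samples play no role in statement 2.

In \cite[Theorem 10]{BMST}, the coordinates of $\bbeta$ are assumed to
be positive, written $\bbeta>0$, and (\ref{eq:product}) is asserted for
every closed $K$ with $\bbeta\notin K$. The proof given there treats one
group at a time, which yields (\ref{eq:product}) for product sets only.
For other sets, the factor $p_M$ is needed.

\begin{prop}\label{prop:sharp}
Let $M\geq2$.
\begin{enumerate}
\item Let $n=3$, and let $N_\lambda=3$ and $\beta_\lambda=\frac34\ln3$
for all $\lambda$. There is a closed set $K$ with $\bbeta\notin K$ for
which (\ref{eq:product}) fails.
\item Let $n=1$. For every $r>0$, there are $\bN$, $\bbeta>0$, and a
closed set $K$ such that $\delta_K=r$ and
\[
\IP\{\est\in K\}\geq4^{-M}p_M(r)\,e^{-r}.
\]
\end{enumerate}
\end{prop}

Thus (\ref{eq:general}) is within a factor $8^M$ of the best possible
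bound in terms of $M$ and $n\delta_K$. In particular, replacing $2^M$ by
a larger function of $M$ would not make (\ref{eq:product}) true for all
closed sets.

\section{Proof of Propositions \ref{prop:theta} and
\ref{prop:tail}}\label{sec:props}

This section concerns a single group, and we drop the indices $\lambda$
and $N$.

\begin{proof}[Proof of Proposition \ref{prop:theta}]
For real $b$, $\vartheta(b)$ is a quotient of two finite sums, and the
quotient rule gives
\[
\vartheta'(b)=\frac{\IE_bS^4-(\IE_bS^2)^2}{2N}=\frac{\IV_bS^2}{2N}>0.
\]
Moreover, $\vartheta$ is continuous on $\ext$, with
$\vartheta(-\infty)=\kappa$ and $\vartheta(\infty)=N^2$.
\end{proof}

For $b\in\ext$ and $a\in\IR$, consider the relative entropy
\[
D(b\,\|\,a):=\sum_{\omega:\,\IP_b(\omega)>0}
\IP_b(\omega)\ln\frac{\IP_b(\omega)}{\IP_a(\omega)}.
\]
It is finite and continuous in $(b,a)$, since $u\ln u\to0$ as $u\to0$.
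It is non-negative and vanishes exactly when $\IP_b=\IP_a$ (see the
Appendix), which by Proposition \ref{prop:theta} means $b=a$. Finally,
$D(b\,\|\,a)\to0$ as $a\to b$, even for $b=\pm\infty$, because each
summand tends to 0.

\begin{lem}\label{lem:key}
We have $J(b)=D(b\,\|\,\beta)$ for all $b\in\ext$. In particular, $J$ is
finite, continuous, and non-negative, and its only zero is $\beta$. For
every sample $x$ and every $a\in\IR$,
\begin{equation}\label{eq:key}
\frac{\IP_a^n(x)}{\IP_\beta^n(x)}
=\exp\Big(nJ\big(\hat\beta(x)\big)-nD\big(\hat\beta(x)\,\|\,a\big)\Big).
\end{equation}
This ratio is a non-decreasing function of $\hat\beta(x)$ if
$a\geq\beta$, and a non-increasing one if $a\leq\beta$.
\end{lem}

\begin{proof}
Set $t:=(a-\beta)/(2N)$, which runs through $\IR$ as $a$ does. By the
definition of the model,
\begin{equation}\label{eq:ratio}
\ln\frac{\IP_a(\omega)}{\IP_\beta(\omega)}
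=tS(\omega)^2-\ln\IE_\beta e^{tS^2}.
\end{equation}
Taking the expectation under $\IP_b$ gives
\begin{equation}\label{eq:mean}
D(b\,\|\,\beta)-D(b\,\|\,a)=t\,\vartheta(b)-\ln\IE_\beta e^{tS^2}.
\end{equation}
As $\inf_aD(b\,\|\,a)=0$, taking the supremum over $a$ yields
$D(b\,\|\,\beta)=J(b)$. Since $T=\vartheta(\hat\beta)$, the average of
(\ref{eq:ratio}) over the $n$ observations equals the right-hand side of
(\ref{eq:mean}) at $b=\hat\beta(x)$. This proves (\ref{eq:key}), and
also the monotonicity, because $\vartheta$ is increasing.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tail}]
Suppose that $A:=\{nJ(\hat\beta)\geq r,\ \hat\beta\geq\beta\}$ is not
empty, and let $b$ be the least of the finitely many values of
$\hat\beta$ on $A$. For real $a\geq\beta$, Lemma \ref{lem:key} gives
\[
1\geq\IP_a^n(A)\geq e^{nJ(b)-nD(b\,\|\,a)}\,\IP(A)
\geq e^{r-nD(b\,\|\,a)}\,\IP(A).
\]
Letting $a\to b$, we obtain $\IP(A)\leq e^{-r}$. The event
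$\{nJ(\hat\beta)\geq r,\ \hat\beta\leq\beta\}$ is bounded in the same
way, using the greatest value of $\hat\beta$ on it and $a\leq\beta$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:thm}

\begin{proof}
We follow the order of the statements.
\begin{enumerate}
\item Let $\bb\in\ext^M$ be arbitrary. Under $\IP_{\bb}^n$, the weak law
of large numbers gives $T_\lambda\to\vartheta_{N_\lambda}(b_\lambda)$ in
probability. Since each $\vartheta_{N_\lambda}^{-1}$ is continuous,
\begin{equation}\label{eq:cons}
\IP_{\bb}^n\{\est\in U\}\xrightarrow[n\to\infty]{}1
\quad\text{for every neighbourhood $U$ of $\bb$.}
\end{equation}
Statement 1 is the case $\bb=\bbeta$.

\item By independence, it suffices to treat one group. Let
$\sigma^2:=\IV_\beta S^2$ and $z\in\IR$. As $\vartheta$ is strictly
increasing,
\[
\sqrt n\,(\hat\beta-\beta)\leq z
\iff
\frac{\sqrt n}{\sigma}\big(T-\vartheta(\beta)\big)
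\leq\frac{\sqrt n}{\sigma}
\left(\vartheta\Big(\beta+\frac z{\sqrt n}\Big)-\vartheta(\beta)\right).
\]
The last expression tends to $z\vartheta'(\beta)/\sigma=z\sigma/(2N)$.
By the central limit theorem and the continuity of the standard normal
distribution function $\Phi$, the probability of this event tends to
$\Phi(z\sigma/(2N))$. This is the distribution function of
$\mathcal N(0,4N^2/\sigma^2)$.

\item By Lemma \ref{lem:key}, $\bJ$ is finite, continuous, and
non-negative on the compact space $\ext^M$, and its only zero is
$\bbeta$. So it is a good rate function with a unique minimum at
$\bbeta$, and $\delta_K>0$ if $K$ is closed and $\bbeta\notin K$.

\emph{Upper bounds.} Proposition \ref{prop:tail} gives
$\IP\{\hat\beta_\lambda\in K_\lambda\}
\leq2\exp(-n\inf_{K_\lambda}J_\lambda)$. Multiplying over the groups
proves (\ref{eq:product}).

Now let $K$ be any non-empty closed set and $r:=n\inf_K\bJ$. Let
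$\xi_1,\ldots,\xi_M$ be exponential random variables with mean 1,
independent of each other and of the sample. Proposition
\ref{prop:tail} says that
\[
\IP\{nJ_\lambda(\hat\beta_\lambda)\geq u\}\leq\min\{1,2e^{-u}\}
=\IP\{\xi_\lambda+\ln2\geq u\},\quad u\in\IR.
\]
We may therefore replace the independent summands of $n\bJ(\est)$ by
$\xi_\lambda+\ln2$ one at a time, conditioning on the others. With
$s:=\max\{r-M\ln2,0\}$ and formula (\ref{eq:gamma}) of the Appendix,
this gives
\[
\IP\{\est\in K\}\leq\IP\{n\bJ(\est)\geq r\}
\leq\IP\{\xi_1+\cdots+\xi_M\geq s\}
=p_M(s)e^{-s}\leq2^Mp_M(r)e^{-r}.
\]
This proves (\ref{eq:general}). As $p_M$ is a polynomial, it also proves
$\limsup_n\frac1n\ln\IP\{\est\in K\}\leq-\inf_K\bJ$.

\emph{Lower bound.} Multiplying (\ref{eq:key}) over the groups and using
$D\geq0$, we find
\[
\IP_{\bb}^n(x)\leq e^{n\bJ(\est(x))}\,\IP(x)
\]
for all $\bb\in\IR^M$, and by continuity for all $\bb\in\ext^M$. Let $G$
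be open, $\bb\in G$, and $c>\bJ(\bb)$. Then $U:=G\cap\{\bJ<c\}$ is a
neighbourhood of $\bb$, and summing over the samples with $\est(x)\in U$
yields
\[
\IP_{\bb}^n\{\est\in U\}\leq e^{nc}\,\IP\{\est\in G\}.
\]
The left-hand side tends to 1 by (\ref{eq:cons}), so
$\liminf_n\frac1n\ln\IP\{\est\in G\}\geq-c$. Since $c$ can be taken
arbitrarily close to $\inf_G\bJ$, the proof is complete.\qedhere
\end{enumerate}
\end{proof}

\section{Proof of Proposition \ref{prop:sharp}}\label{sec:sharp}

\begin{proof}
In both examples, $K$ is a set of the form $\{\bJ\geq c\}$ with $c>0$.
Such a set is closed and does not contain $\bbeta$.
\begin{enumerate}
\item A group of three voters has two unanimous configurations, with
$S^2=9$, and six others, with $S^2=1$. The probability of unanimity is
$q(b)=1/(1+3e^{-4b/3})$, so $q(\beta)=\frac12$ for $\beta=\frac34\ln3$.
We have $\vartheta=1+8q$ and, by Lemma \ref{lem:key},
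\[
J=q\ln(2q)+(1-q)\ln\big(2(1-q)\big).
\]
If $k$ of the three observations of the group are unanimous, then
$q(\hat\beta)=k/3$. Hence
\[
e^{3J(\hat\beta)}=
\begin{cases}
8&\text{if }k\in\{0,3\},\text{ which has probability }1/4,\\
32/27&\text{if }k\in\{1,2\},\text{ which has probability }3/4.
\end{cases}
\]
Let $K:=\{e^{3\bJ}\geq8^{M-1}\cdot32/27\}$. Then $\est\in K$ exactly
when at most one group falls into the second case. For $M\geq2$, it
follows that
\[
\IP\{\est\in K\}=\frac{1+3M}{4^M}>\frac{27/4}{4^M}
=2^M\cdot\frac{27}{32\cdot8^{M-1}}=2^Me^{-3\delta_K}.
\]
For $M=2$, the two sides are $28/64$ and $27/64$.

\item Let all groups have size $N$, and take $\bbeta=0$ at first. The
votes are then independent and uniform, so as $N\to\infty$ the vector
$(S_\lambda/\sqrt N)_\lambda$ converges in distribution to a vector
$(Y_\lambda)_\lambda$ of independent standard normal variables. By
Skorokhod's representation theorem \cite[Theorem 6.7]{Billingsley}, we
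may realise these vectors on one probability space so that the
convergence is almost sure.

For every $s\geq0$, we have $\IE_{0,N}e^{-sS^2/(2N)}\to(1+s)^{-1/2}$.
Since $n=1$, we also have $\vartheta_N(\hat\beta_\lambda)=S_\lambda^2$.
Taking $t=-s/(2N)$ in (\ref{eq:J}), we obtain almost surely
\[
\liminf_{N\to\infty}J_\lambda(\hat\beta_\lambda)
\geq\sup_{s\geq0}\frac{\ln(1+s)-sY_\lambda^2}2
\geq-\ln|Y_\lambda|-\frac12,
\]
where the last step uses $s=Y_\lambda^{-2}$. The density of
$-\ln|Y_\lambda|$ at $u>0$ is
$2\Phi'(e^{-u})e^{-u}\geq\sqrt{2/(\pi e)}\,e^{-u}$. Thus Fatou's lemma
and (\ref{eq:gamma}) give
\begin{align*}
\liminf_{N\to\infty}\IP\{\bJ(\est)>r\}
&\geq\Big(\frac2{\pi e}\Big)^{M/2}\,
\IP\Big\{\xi_1+\cdots+\xi_M>r+\frac M2\Big\}\\
&\geq\Big(\frac2{\pi e^2}\Big)^{M/2}p_M(r)e^{-r}.
\end{align*}
As $\pi e^2<32$, we can fix $N$ such that
$\IP\{\bJ(\est)>r\}>4^{-M}p_M(r)e^{-r}$.

For each of the finitely many samples $x$, both $\IP(x)$ and
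$\bJ(\est(x))=\sum_\lambda D(\hat\beta_\lambda(x)\,\|\,\beta_\lambda)$
are continuous in $\bbeta$. The strict inequality therefore persists for
some small $\bbeta>0$. For this $\bbeta$, let $K:=\{\bJ\geq r\}$. The
continuous function $\bJ$ takes the value 0 and a value above $r$ on the
connected space $\ext^M$, so $\delta_K=r$.\qedhere
\end{enumerate}
\end{proof}

\appendix
\section*{Appendix}

\begin{defn}
A function $I:\mathcal X\to[0,\infty]$ on a metric space is a \emph{good
rate function} if $\{I\leq c\}$ is compact for all $c<\infty$. Random
variables $W_n$ with values in $\mathcal X$ satisfy a \emph{large
deviations principle} with rate $n$ and rate function $I$ if
\[
\limsup_{n\to\infty}\frac1n\ln\IP\{W_n\in K\}\leq-\inf_KI
\quad\text{and}\quad
\liminf_{n\to\infty}\frac1n\ln\IP\{W_n\in G\}\geq-\inf_GI
\]
for all closed sets $K$ and all open sets $G$.
\end{defn}

We have used two elementary facts. First, if $P$ and $Q$ are probability
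measures on a finite set and $Q$ is positive everywhere, then, with
$0\ln0=0$,
\[
\sum_\omega P(\omega)\ln\frac{P(\omega)}{Q(\omega)}
=\sum_\omega Q(\omega)\,h\Big(\frac{P(\omega)}{Q(\omega)}\Big),
\qquad h(u):=u\ln u-u+1.
\]
Since $h\geq0$ and its only zero is $u=1$, the sum is non-negative and
vanishes exactly when $P=Q$. Second, a sum of $M$ independent
exponential variables $\xi_\lambda$ with mean 1 has the gamma density
$u^{M-1}e^{-u}/(M-1)!$, which is the derivative of $-p_M(u)e^{-u}$.
Hence
\begin{equation}\label{eq:gamma}
\IP\{\xi_1+\cdots+\xi_M\geq s\}=p_M(s)e^{-s},\quad s\geq0.
\end{equation}

\end{document}
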